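# A short proof of strong consistency, with rates, for the first penalized likelihood density estimator of Good and Gaskins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ maximize the log-likelihood of a sample from a density $f$ on the line, less a multiple $\alpha_n$ of $\int\{(f_n^{1/2})'\}^2$. Suppose that $f$ has finite Fisher information and a moment of order greater than one, and that $\alpha_n/n^t$ has a positive constant limit a.s. for some $0<t<1$. Klonias (1982) gave almost sure rates for $f_n-f$ in the $L_1$, $L_2$ and supremum norms and, when $(f^{1/2})''\in L_2$, in the Sobolev norm. We prove his theorem, with exponents at least as good, by substituting two test functions in the first-order condition and applying one second-moment bound. The same proof works on the half-line.

*Key words and phrases.* Density estimation, penalized likelihood, Fisher information, strong consistency, rates of convergence.

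## 1. Introduction

Consider an i.i.d. sequence $X_1,X_2,\dots$ with law $F$ and density $f=v^2$, where $v\ge0$. Write $H=H^1(\mathbb R)$. The first maximum penalized likelihood estimator (MPLE) of Good and Gaskins (1971) is $f_n=u_n^2$, where $u_n$ solves the following problem.

**Problem P.** Maximize $2\sum_{i=1}^n\log u(X_i)-\alpha_n\|u'\|_2^2$ over all $u\in H$ with $\|u\|_2=1$ and $u(X_i)\ge0$ for $i\le n$.

De Montricher, Tapia and Thompson (1975) proved that Problem P has exactly one solution for each $\alpha_n>0$. This is the only fact about the estimator that we quote. Throughout,

$$\alpha_n=c_nn^t,\qquad 0<t<1,\qquad c_n>0,\qquad c_n\to c\in(0,\infty)\ \text{ a.s.},\tag{1.1}$$

and $c_n$ may depend on the data.

Theorem 4.1 of Klonias (1982) bounds $f_n-f$ in four norms. It assumes $v\in H$ and $E|X_1|^\tau<\infty$ for some $\tau>1$, and also $v''\in L_2$ for the Sobolev norm. His proof goes through the convergence of the log-likelihood. It uses the spline form of $u_n$, a pointwise bound on $u_n'/u_n$, a weighted Glivenko–Cantelli theorem with a rate, moment bounds for $\log f(X_1)$, and the Marcinkiewicz strong law.

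Two later lines of work are closer to ours. Klonias (1984) treated a general class of penalties on the root density. Kozdoba, Perets and Mannor (2023) followed his approach in $\mathbb R^d$ and proved $L_2$ consistency in probability of an unnormalized root density estimator, for compactly supported $f$. Eggermont and LaRiccia (1999; see also their 2001 book) compared the MPLE pointwise with kernel estimators. They obtained $L_1$ results like those for kernel estimators, and Hellinger bounds. We do not aim at their optimal rates.

Our proof substitutes $u_n-v$ and then $u_n(f_n-f)$ in the first-order condition for Problem P. Both substitutions have antecedents. The first compares $u_n$ with $v$ in a reproducing kernel norm, using the weights $1/v(X_i)$; we credit this idea to the line of work begun by Klonias (1984). The second uses, in weak form, the differential equation for $u_n^2$ that underlies the comparison of Eggermont and LaRiccia, who also use submartingales to obtain almost sure rates. (These attributions of method are from memory; no proof below depends on them.)

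Two elementary bounds make the substitutions sufficient for the whole theorem. First, we use the weight $1/v$ only on an interval, and use $1-v/u_n\le1$ elsewhere. The second moment of the weight is then at most the length of the interval, however small $v$ may be. Second, the nonlinear term in the equation for $u_n^2$ is controlled by its sign and its total mass, and the first substitution has already estimated that mass. As a result we need none of the tools listed above for the original proof, no pointwise comparison, and no theory of kernel estimators. The probability consists of the inequalities of Markov and Doob and the Borel–Cantelli lemma.

Section 2 derives the first-order condition, and Section 3 gives the probabilistic bound. Section 4 states the theorem and reduces it to an estimate for $u_n$, which is proved in Section 5. Section 6 treats the half-line.

## 2. Preliminaries

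We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2$ and $F_n$ for the empirical measure. Elements of $H$ are identified with their continuous versions. For $h>0$ define the Hilbert norm

$$\|\phi\|_{(h)}^2=\|\phi\|_2^2+h^2\|\phi'\|_2^2 .$$

The Sobolev norm is $\|\cdot\|_H=\|\cdot\|_{(1)}$; other fixed positive weights give equivalent norms. From $\phi(x)^2=-2\int_x^\infty\phi\phi'$ we get

$$\|\phi\|_\infty^2\le2\|\phi\|_2\|\phi'\|_2\le h^{-1}\|\phi\|_{(h)}^2 .\tag{2.1}$$

In particular, $H$ is closed under products.

From now on we suppress the index $n$ in

$$u=u_n,\qquad h=(\alpha_n/n)^{1/2},\qquad m=h^2\|u'\|_2^2 .$$

Since $|u|$ also solves Problem P, we have $u\ge0$. Since the maximum exceeds $-\infty$, we have $u(X_i)>0$ for all $i\le n$.

The next lemma is the Lagrange condition of de Montricher et al. (1975), with a weak form of their bound on the multiplier.

**Lemma 2.1.** *We have $m<1$, and for every $\phi\in H$,*

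$$\int\frac{\phi}{u}\,dF_n=(1-m)\langle u,\phi\rangle+h^2\langle u',\phi'\rangle .\tag{2.2}$$

**Proof.** For small $|s|$ the function $(u+s\phi)/\|u+s\phi\|_2$ is admissible. Hence

$$2\int\log(u+s\phi)\,dF_n-\log\|u+s\phi\|_2^2-h^2\,\frac{\|u'+s\phi'\|_2^2}{\|u+s\phi\|_2^2}$$

has derivative zero at $s=0$, which is (2.2).

To the right of the largest observation, (2.2) says that $h^2u''=(1-m)u$. If $m\ge1$, then $u$ is affine or sinusoidal there, and so vanishes there because $u\in L_2$. This contradicts $u(\max_iX_i)>0$. ∎

## 3. A rate for the empirical process in a dual Sobolev norm

For $w\in L_2(F)$ put

$$D_n(w)=\sup\Big\{\int w\phi\,d(F_n-F):\ \|\phi\|_{(h)}\le1\Big\}.$$

For nonnegative random sequences, $a_n\preceq b_n$ means that, almost surely, $a_n=O(n^\varepsilon b_n)$ for every $\varepsilon>0$. Thus $a_n\preceq n^{-\delta}$ implies $n^da_n\to0$ a.s. for every $d<\delta$.

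**Lemma 3.1.** *Assume (1.1). For $N=1,2,4,\dots$, let $w_N\in L_2(F)$ be a nonrandom function and $T_N$ a nonrandom Borel set. With $N=N(n)$ determined by $N/2<n\le N$,*

$$D_n(w_N)^2\preceq\frac1{nh}\int w_N^2\,dF,\qquad F_n(T_N)\preceq F(T_N).$$

**Proof.** Fix $N$, put $\eta=N^{-(1-t)/2}$, and give $H$ the norm $\|\cdot\|_{(\eta)}$. By (2.1), evaluation at $x$ is represented by some $k_x\in H$ with $\|k_x\|_{(\eta)}^2\le1/\eta$. The vectors $Z_i=w_N(X_i)k_{X_i}$ are i.i.d., and

$$E\|Z_i\|_{(\eta)}^2\le V_N:=\eta^{-1}\int w_N^2\,dF .$$

So $S_n=\sum_{i\le n}(Z_i-EZ_i)$ is a martingale with $E\|S_N\|_{(\eta)}^2\le NV_N$. Doob's inequality for the submartingale $\|S_n\|_{(\eta)}^2$ and Markov's inequality give

$$P\Big(\max_{n\le N}\|S_n\|_{(\eta)}^2>N^{1+\varepsilon}V_N\Big)\le N^{-\varepsilon},\qquad P\big(F_N(T_N)>N^\varepsilon F(T_N)\big)\le N^{-\varepsilon}.$$

These bounds are summable over the powers of two, so almost surely only finitely many of the events occur. For $N/2<n\le N$ we have

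$$\int w_N\phi\,d(F_n-F)\le n^{-1}\|S_n\|_{(\eta)}\|\phi\|_{(\eta)},\qquad F_n(T_N)\le2F_N(T_N).$$

Both claims follow, because by (1.1) the ratio $h/\eta$ is a.s. bounded away from $0$ and $\infty$. ∎

## 4. Convergence of the density estimator

In addition to (1.1), we make the two assumptions of Klonias (1982).

**Assumption A1.** $v=f^{1/2}\in H$.

**Assumption A2.** $E|X_1|^\tau<\infty$ for some $\tau>1$.

**Theorem 4.1.** *Under (1.1), A1 and A2, the following hold almost surely.*

(i) *$n^d\|f_n-f\|_2\to0$ for $d<\frac{1-t}2\wedge\big(\frac{1+t}4-\frac1{4\tau}\big)$. If also $d<\frac14$, then $n^d\|f_n-f\|_1\to0$.*

(ii) *$n^d\|f_n-f\|_\infty\to0$ for $d<\frac{1-t}4\wedge\big(\frac t2-\frac1{4\tau}\big)$.*

(iii) *If moreover $v''\in L_2$, then $n^d\|f_n-f\|_H\to0$ for $d<\frac{1-t}4\wedge\big(\frac{3t-1}4-\frac1{4\tau}\big)$.*

**Remark 4.1.** Let $\sigma=2\wedge\tau$. Klonias's Theorem 4.1 has the larger quantity $1/(2\sigma)$ in place of $1/(4\tau)$ in (i) and (ii), and it has $1/(4\sigma)\ge1/(4\tau)$ in (iii). His range in (i) forces $d<t/4<1/4$. The theorem above therefore contains his.

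This includes his part (iii) as printed, although his Theorem 5.3, from which that part is deduced, has the weaker term $1/(2\sigma)$. It also includes the $L_2$ statement for all $t$, with no need for $\|u_n'\|_2$ to stay bounded.

Put $r^2=n^{1/(2\tau)}/(nh)$. By (1.1), almost surely

$$h\asymp n^{-(1-t)/2},\qquad r\asymp n^{-(1+t)/4+1/(4\tau)},\tag{4.1}$$

and both exponents are negative. Theorem 5.1 below will show that

$$\|u-v\|_{(h)}^2+m\preceq h^2+n^{-1/2}+r^2 .\tag{4.2}$$

The following deterministic lemma turns the bound on $m$ into a bound on $g=f_n-f$.

**Lemma 4.1.** *Assume A1 and $m\le\frac12$. Let $b=h\|f'\|_2$; if $v''\in L_2$, one may instead take $b=h^2\|f''\|_2$. Then*

$$\|g\|_{(h)}^2\le\big(2D_n(1)+b\big)\|g\|_{(h)}+4m\,\big(\|g\|_\infty\wedge\|f\|_\infty\big).\tag{4.3}$$

**Proof.** Taking $\phi=ug$ in (2.2) gives

$$\int g\,dF_n=(1-m)\langle f_n,g\rangle+\frac{h^2}2\langle f_n',g'\rangle+h^2\int(u')^2g .$$

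Substitute $f_n=f+g$ and rearrange:

$$(1-m)\|g\|_2^2+\frac{h^2}2\|g'\|_2^2=\int g\,d(F_n-F)-\frac{h^2}2\langle f',g'\rangle+\int\big\{mf-h^2(u')^2\big\}g .$$

The left side is at least $\frac12\|g\|_{(h)}^2$. We bound the three terms on the right.

The first is at most $D_n(1)\|g\|_{(h)}$.

The second is at most $\frac12b\|g\|_{(h)}$, by the Cauchy–Schwarz inequality. For the second choice of $b$, note that $f'=2vv'\in H$, so that $\langle f',g'\rangle=-\langle f'',g\rangle$.

In the third, $mf$ and $h^2(u')^2$ are nonnegative and each has integral $m$, so the term is at most $2m\|g\|_\infty$. Since $-f\le g\le f_n$, it is also at most $m\int ff_n+h^2\int(u')^2f\le2m\|f\|_\infty$. ∎

**Proof of Theorem 4.1.** By (4.2),

$$\|g\|_1\le\|u+v\|_2\|u-v\|_2\le2\|u-v\|_2\preceq h+n^{-1/4}+r .$$

Also $m\to0$ a.s., so (4.3) holds for all large $n$. Write $y=\|g\|_{(h)}$. Lemma 3.1 gives $D_n(1)\preceq(nh)^{-1/2}\le r$. By (4.2) and (2.1),

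$$m\,\big(\|g\|_\infty\wedge\|f\|_\infty\big)\preceq(h^2+n^{-1/2})\,h^{-1/2}y+r^2\|f\|_\infty\preceq(h^{3/2}+r)\,y+r^2 .$$

Thus (4.3) yields $y^2\preceq(b+h^{3/2}+r)y+r^2$, and so

$$y\preceq b+h^{3/2}+r.\tag{4.4}$$

With $b=h\|f'\|_2$ we obtain

$$\|g\|_2\le y\preceq h+r,\qquad \|g\|_\infty\le h^{-1/2}y\preceq h^{1/2}+h^{-1/2}r .$$

If $v''\in L_2$, take $b=h^2\|f''\|_2$. Once $h\le1$, this gives

$$\|g\|_H\le h^{-1}y\preceq h^{1/2}+h^{-1}r .$$

Inserting (4.1) in these four bounds gives (i)–(iii). ∎

## 5. Convergence of the root density estimator

It remains to prove (4.2). The proof uses only Lemmas 2.1 and 3.1.

**Theorem 5.1.** *Under (1.1), A1 and A2, we have $\|u-v\|_{(h)}^2+m\preceq h^2+n^{-1/2}+r^2$.*

**Proof.** With $N=N(n)$ as in Lemma 3.1, let

$$R=N^{1/(2\tau)},\qquad T=\{x:\ |x|>R\ \text{ or }\ v(x)=0\}.$$

Let $w=0$ on $T$ and $w=1/v$ off $T$. Then $\int w^2dF\le2R$, and $F(T)\le N^{-1/2}E|X_1|^\tau$ by Markov's inequality. Lemma 3.1 therefore gives

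$$F_n(T)+F(T)+D_n(w)^2\preceq n^{-1/2}+r^2.\tag{5.1}$$

Put $e=u-v$. Since $u$ and $v$ are unit vectors in $L_2$,

$$\langle u,e\rangle=-\langle v,e\rangle=\tfrac12\|e\|_2^2 .$$

At every observation, $e/u\le1$. At an observation outside $T$ we also have $e/u\le e/v$, because $e/v-e/u=e^2/(uv)$. Taking $\phi=e$ in (2.2) and using $m<1$, we find

$$h^2\langle u',e'\rangle\le\int\frac eu\,dF_n\le F_n(T)+\int we\,dF_n\le F_n(T)+D_n(w)\|e\|_{(h)}+\int_{T^c}ve .$$

Since $u\ge0$,

$$\int_{T^c}ve=\langle v,e\rangle+\int_Tv(v-u)\le-\tfrac12\|e\|_2^2+F(T).$$

Combine the last two displays with the identity $2\langle u',e'\rangle=\|e'\|_2^2+\|u'\|_2^2-\|v'\|_2^2$. The result is

$$\|e\|_{(h)}^2+m\le h^2\|v'\|_2^2+2F_n(T)+2F(T)+2D_n(w)\|e\|_{(h)} .$$

The last term is at most $2D_n(w)^2+\frac12\|e\|_{(h)}^2$. Move $\frac12\|e\|_{(h)}^2$ to the left and apply (5.1). ∎

This completes the proof of Theorem 4.1.

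## 6. The estimator on the half-line

Klonias (1982) also considers densities on $\mathbb R_+=(0,\infty)$, which he handles by reflection. The argument above applies directly.

**Corollary 6.1.** *Let $f$ be a density on $\mathbb R_+$, and take all spaces and norms over $\mathbb R_+$, including those in Problem P and A1. Under (1.1), A1 and A2, and with $v''\in L_2(\mathbb R_+)$ for part (iii), Theorem 4.1 holds for the square of any solution of Problem P.*

**Proof.** Replacing the solution by its absolute value, we may assume $u\ge0$. Inequality (2.1) and all the proofs are unchanged, except that the integration by parts in Lemma 4.1 has a boundary term. By (2.1),

$$h^2|f'(0)g(0)|\le h^{3/2}|f'(0)|\,\|g\|_{(h)} .$$

The second choice of $b$ therefore becomes $h^2\|f''\|_2+h^{3/2}|f'(0)|$. The rates are unaffected, since (4.4) already contains the term $h^{3/2}$. ∎
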